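# Second-order landing on the Stiefel manifold gains from a nonsymmetric Newton equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order landing (SOL) method of Xiong, Gao, and Absil saves work by replacing the Riemannian Hessian with a nonsymmetric approximation. We ask how this replacement affects the region of convergence, and we show that it can enlarge that region by an unbounded factor. For a general objective, SOL converges quadratically in an explicit ball whose radius depends on neither the Euclidean gradient norm nor the dimensions. No symmetric Newton model has this property. For any Riemannian metric or retraction, the Newton equation is singular within distance $4/\sqrt\kappa$ of the solution of some Procrustes problem with condition number $\kappa$. We classify the orthogonally equivariant models whose quadratic convergence is independent of $\kappa$; on the orthogonal group, only the SOL operator and its adjoint remain. Finally, for the objective $-\langle C,X\rangle$, we determine the basin of attraction of safeguarded SOL exactly. It contains every feasible point at spectral distance less than $\sqrt2$ from the solution, and from these points the iteration count is bounded independently of the singular values of $C$.

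## 1. Introduction

We study Newton-type methods for

$$
\min\ f(X)\quad\text{s.t.}\quad X\in\mathrm{St}(p,n):=\{X\in\mathbb R^{n\times p}: X^\top X=I_p\},\tag{1.1}
$$

where $f$ is of class $C^2$. At a stationary point, $\nabla f(X_\star)=-X_\star H$ with a symmetric multiplier $H$, whose eigenvalues may have very different sizes. This happens, for example, when some columns of $X$ are pulled toward prescribed directions with large weights. The basic instance is the orthogonal Procrustes problem in linear form,

$$
f_C(X):=-\langle C,X\rangle .\tag{1.2}
$$

If $C$ has full column rank and polar decomposition $C=X_\star H$, then $\operatorname{polar}(C):=X_\star$ is the unique global minimizer and $H$ is its multiplier.

### 1.1. Related work and motivation

Newton's method for (1.1) can be built from many metrics and retractions [3, 8, 16]. Its convergence radius is usually estimated through derivatives or Lipschitz constants of the Riemannian Hessian [6, 9]. Because the constraint set is curved, these quantities involve $\|\nabla f\|$, even when $f$ is linear.

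Landing methods [1, 2] dispense with retractions. Su and Huang [18] obtained global and locally linear convergence for a related method with one Newton–Schulz step. Quadratically convergent landing methods were given by Goyens and Feppon [11] and by Xiong, Gao, and Absil [20].

The latter paper has two variants. SOL-sym uses the Riemannian Hessian, while SOL deletes some of its terms and loses symmetry. The deletion is motivated there by cost, and SOL-sym is recommended for problems of moderate size. The radius proved for SOL in [20, §5.2] is $O(\mu/L_0)$, where $L_0$ bounds $\|\nabla f\|_{\mathrm F}$ and $\mu$ is the smallest singular value of the Riemannian Hessian at the solution. This raises a question: *how does the deletion change the set of initial points from which the method converges?*

Several earlier ideas enter our answer.

- For $p=n$ and feasible $X$, the SOL equation is a Lie group Newton equation in the sense of Owren and Welfert [17]. Mahony and Manton [15] discuss Newton's method for the associated connections with torsion.
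- Scale independence of Newton's method is the theme of the affine invariant theory of Deuflhard and Heindl [7].
- Our global argument adapts the preservation of stability in Newton's method for Riccati equations, due to Kleinman [14] and, with damping, to Benner and Byers [5]. A Lyapunov equation of the same form inverts the polar retraction [13].

For (1.2) with $p=n$, Alimisis and Vandereycken [4] analyzed gradient descent, obtaining a linear rate for invertible $C$ and an algebraic rate otherwise. We are not aware of an earlier separation between the convergence regions of symmetric and nonsymmetric Newton methods for (1.1).

### 1.2. Contributions

Let $L_1$ bound $\nabla^2f$, and let $L_2$ be a Lipschitz constant of $\nabla^2f$.

First, we prove that SOL converges quadratically within distance

$$
\frac{\mu}{50(\mu+L_1+L_2)}
$$

of a nondegenerate minimizer (Theorem 3.4). The minimizer may be local if $p<n$, and is taken to be global if $p=n$. The constant $L_0$ does not appear. For (1.2) the radius is $1/50$, for every full-rank $C$ and in all dimensions.

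Second, we show that such a result is impossible for SOL-sym and for every other symmetric Newton model (Theorem 4.2). We then determine all equivariant models that converge uniformly on (1.2) (Theorem 4.4). SOL is an isolated member of this class.

Third, we prove that safeguarded SOL converges to $\operatorname{polar}(C)$ if and only if all eigenvalues of $X_0^\top C$ have positive real part, and we bound the number of iterations (Theorem 5.3).

All results assume exact arithmetic and count outer iterations.

### 1.3. Notation

We use $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, the Frobenius norm $\|\cdot\|_{\mathrm F}$, and the spectral norm $\|\cdot\|_2$. The norm $\|\cdot\|$ of an operator on matrices is induced by $\|\cdot\|_{\mathrm F}$. We write $\operatorname{sym}A=(A+A^\top)/2$ and $\operatorname{skew}A=(A-A^\top)/2$, and $e_i$ is a coordinate vector. For $X$ of full column rank,

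$$
M:=X^\top X,\qquad E:=M-I_p,\qquad \mathrm T_X:=\{T:\operatorname{sym}(X^\top T)=0\}.
$$

For $\varepsilon\in(0,1)$, the safe region is $\mathrm{St}(p,n)^\varepsilon=\{X:\|E\|_{\mathrm F}\le\varepsilon\}$. A matrix is *positive stable* if all its eigenvalues have positive real part.

### 1.4. Organization

Section 2 recalls SOL. Section 3 proves the local result, and Section 4 treats other Newton models. Section 5 contains the global analysis of (1.2), and Section 6 concludes.

## 2. The second-order landing method

Put $\Omega_f(X):=\operatorname{skew}(\nabla f(X)X^\top)$ and $\operatorname{grad}f(X):=2\Omega_f(X)X$. Define

$$
\mathcal A_f(X)[V]:=2\,\mathrm D\Omega_f(X)[V]\,X
=2\operatorname{skew}\big(\nabla^2f(X)[V]X^\top+\nabla f(X)V^\top\big)X\in\mathrm T_X .
$$

The restrictions of this operator to the tangent and normal spaces are called $\mathcal A_{\mathrm T}$ and $\mathcal A_{\mathrm N}$ in [20]. At a stationary point $X_\star$, the tangent restriction equals $\operatorname{Hess}f(X_\star)$, the Riemannian Hessian for the canonical metric $g_X(T,T')=\langle T,(I_n-\frac12XX^\top)T'\rangle$; see [20, §5.2].

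The SOL update is $\Lambda=T+N$. Here $N=-\frac12XE$ is the Newton–Schulz step, and $T\in\mathrm T_X$ solves

$$
\mathcal A_f(X)[T]=-\operatorname{grad}f(X)-\mathcal A_f(X)[N].
$$

Equivalently, $\Lambda=\Lambda(X)$ solves the square linear system

$$
\mathcal A_f(X)[\Lambda]=-\operatorname{grad}f(X),\qquad \operatorname{sym}(X^\top\Lambda)=-\tfrac12ME.\tag{2.1}
$$

We call the update *well defined* if this system is nonsingular.

The infeasibility of $X_+=X+\eta\Lambda$ is

$$
E_+=(1-\eta)E-\eta E^2+\eta^2\Lambda^\top\Lambda.\tag{2.2}
$$

*Safeguarded SOL* takes $\eta=1$ if $X+\Lambda\in\mathrm{St}(p,n)^\varepsilon$. Otherwise it takes the largest $\eta\in(0,1]$ such that

$$
(1-\eta)\|E\|_{\mathrm F}+\eta\|E\|_{\mathrm F}^2+\eta^2\|\Lambda\|_{\mathrm F}^2\le\varepsilon .
$$

This is the algorithm of [20, §5.1] with its step size $\eta_{\rm safe}$. The iterates stay in the safe region by (2.2). Bounding $\|E\|_{\mathrm F}$ by $\varepsilon$ in the last inequality shows that

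$$
\eta\ge\min\{1,\ \varepsilon(1-\varepsilon)/\|\Lambda\|_{\mathrm F}^2\}.\tag{2.3}
$$

We repeatedly use the following elementary fact, familiar for triangular matrices from QR perturbation theory.

**Lemma 2.1.** *If $Z\in\mathbb R^{p\times p}$ has only real eigenvalues, then $\|Z\|_{\mathrm F}\le\sqrt2\,\|\operatorname{sym}Z\|_{\mathrm F}$. Consequently, for every $K\succ0$, the map $\operatorname{sym}$ is a bijection from*

$$
\mathcal Z_K:=\{Z: ZK\text{ is symmetric}\}
$$

*onto the symmetric matrices, and its inverse has norm at most $\sqrt2$.*

*Proof.* We have $2\|\operatorname{sym}Z\|_{\mathrm F}^2=\|Z\|_{\mathrm F}^2+\operatorname{tr}Z^2$ and $\operatorname{tr}Z^2\ge0$. Each $Z\in\mathcal Z_K$ is similar to the symmetric matrix $K^{-1/2}(ZK)K^{-1/2}$, so the inequality applies to it. Finally, $\dim\mathcal Z_K=p(p+1)/2$. ∎

## 3. Local convergence without a gradient bound

**Assumption 3.1.** The point $X_\star\in\mathrm{St}(p,n)$ is stationary with multiplier $H$, and:

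(i) on the ball $\|X-X_\star\|_{\mathrm F}\le\delta_0$, the Hessian $\nabla^2f$ has norm at most $L_1$ and is $L_2$-Lipschitz;

(ii) there is $\mu>0$ with $\|\operatorname{Hess}f(X_\star)[T]\|_{\mathrm F}\ge\mu\|T\|_{\mathrm F}$ for all $T\in\mathrm T_{X_\star}$;

(iii) $H\succeq-L_1I_p$.

No upper bound on $H$ is imposed. The lower bound is automatic in the main cases of interest.

**Lemma 3.2.** *Given (i), condition (iii) holds if $p<n$ and $X_\star$ is a local minimizer. It also holds if $X_\star$ is a global minimizer and $\|\nabla^2f(X)\|\le L_1$ whenever $\|X\|_2\le1$.*

*Proof.* Let $v\in\mathbb R^p$ be a unit vector. In the first case, choose a unit vector $z$ with $X_\star^\top z=0$. The second-order necessary condition along $T=zv^\top$ gives

$$
0\le\langle\nabla^2f(X_\star)[T],T\rangle+\langle TH,T\rangle\le L_1+v^\top Hv.
$$

In the second case, Taylor's theorem gives

$$
0\le f\big(X_\star(I_p-2vv^\top)\big)-f(X_\star)\le2v^\top Hv+2L_1.\qquad∎
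$$

Set

$$
\ell:=\mu+L_1+L_2,\qquad \omega:=\ell/\mu\ge1,\qquad \bar\delta:=\min\{\delta_0,\ 1/(50\omega)\}.
$$

On the ball of radius $\bar\delta$ about $X_\star$ we have $\|X\|_2\le1.02$. For $X,X'$ in this ball, $(\mathrm D\Omega_f(X)-\mathrm D\Omega_f(X'))[V]$ is the skew part of

$$
(\nabla^2f(X)-\nabla^2f(X'))[V]X^\top+\nabla^2f(X')[V](X-X')^\top+(\nabla f(X)-\nabla f(X'))V^\top .
$$

Hence

$$
\|\mathrm D\Omega_f(X)-\mathrm D\Omega_f(X')\|\le2\ell\,\|X-X'\|_{\mathrm F}.\tag{3.1}
$$

The operator $\mathcal A_f(X)$ itself can still vary at a rate comparable to $\|H\|_2$. The next proof treats this variation as a small *relative* perturbation. It also splits vectors along a complement of the tangent space on which the large part of $\mathcal A_f(X_\star)$ vanishes.

**Proposition 3.3 (stability).** *Under Assumption 3.1, if $\|X-X_\star\|_{\mathrm F}\le\bar\delta$, then every $V\in\mathbb R^{n\times p}$ satisfies*

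$$
\|V\|_{\mathrm F}\le\frac2\mu\|\mathcal A_f(X)[V]\|_{\mathrm F}+15\,\omega\,\|\operatorname{sym}(X^\top V)\|_{\mathrm F}.
$$

*Proof.* Let $\Delta=X-X_\star$, $\delta=\|\Delta\|_{\mathrm F}$, and $\nu=\|V\|_{\mathrm F}$. Put $r=\mathcal A_f(X)[V]$ and $s=\operatorname{sym}(X^\top V)$, and let $r_\star,s_\star$ be the same quantities at $X_\star$.

Set $K=H+\ell I_p\succ0$ and $C=X_\star K$, and write $f=f_C+h$. Then $\nabla h(X_\star)=\ell X_\star$, so $\|\mathrm D\Omega_h(X_\star)\|\le2\ell$. Moreover, (3.1) holds for $h$. Define

$$
\Xi=-\operatorname{skew}(CV^\top),\qquad \Theta=\mathrm D\Omega_h(X)[V],\qquad\Theta_\star=\mathrm D\Omega_h(X_\star)[V].
$$

Then $r=2(\Xi+\Theta)X$ and $r_\star=2(\Xi+\Theta_\star)X_\star$.

The matrix $\Xi$ is skew-symmetric, and its compression to $\operatorname{range}(X_\star)^\perp$ is zero. Therefore

$$
\|\Xi\|_{\mathrm F}\le\sqrt2\,\|\Xi X_\star\|_{\mathrm F}\le\sqrt2\big(\tfrac12\|r_\star\|_{\mathrm F}+2\ell\nu\big).
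$$

From $r_\star-r=-2(\Xi+\Theta_\star)\Delta-2(\Theta-\Theta_\star)X$ we obtain

$$
\|r_\star-r\|_{\mathrm F}\le\sqrt2\,\delta\|r_\star\|_{\mathrm F}+(4\sqrt2+4+4.08)\,\ell\delta\nu .
$$

Since $\delta\le1/50$, it follows that

$$
\|r_\star\|_{\mathrm F}\le1.03\|r\|_{\mathrm F}+15\,\ell\delta\nu.\tag{3.2}
$$

By Lemma 2.1, there is $Z\in\mathcal Z_K$ with $\operatorname{sym}Z=s_\star$ and $\|Z\|_{\mathrm F}\le\sqrt2\|s_\star\|_{\mathrm F}$. Then $T=V-X_\star Z$ belongs to $\mathrm T_{X_\star}$. Furthermore,

$$
\operatorname{skew}\big(C(X_\star Z)^\top\big)=X_\star\operatorname{skew}(KZ^\top)X_\star^\top=0 .
$$

Thus $\operatorname{Hess}f(X_\star)[T]=r_\star-\mathcal A_h(X_\star)[X_\star Z]$, which gives $\mu\|T\|_{\mathrm F}\le\|r_\star\|_{\mathrm F}+4\ell\|Z\|_{\mathrm F}$. Using (3.2) and $\|s_\star\|_{\mathrm F}\le\|s\|_{\mathrm F}+\delta\nu$, we find

$$
\nu\le\frac{\|r_\star\|_{\mathrm F}}\mu+\sqrt2(1+4\omega)\|s_\star\|_{\mathrm F}
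\le\frac{1.03}\mu\|r\|_{\mathrm F}+8\omega\|s\|_{\mathrm F}+23\,\omega\delta\nu .
$$

The claim follows because $23\omega\delta\le0.46$. ∎

**Theorem 3.4 (uniform quadratic convergence).** *Under Assumption 3.1, if $\|X-X_\star\|_{\mathrm F}\le\bar\delta$, then the SOL update is well defined and*

$$
\|X+\Lambda(X)-X_\star\|_{\mathrm F}\le45\,\omega\,\|X-X_\star\|_{\mathrm F}^2 .
$$

*Unit-step SOL converges quadratically to $X_\star$ from every such point.*

*Proof.* By Proposition 3.3, system (2.1) is nonsingular. With $\Delta$ and $\delta$ as above, we apply that proposition to $V=\Delta+\Lambda$. Since $\Omega_f(X_\star)=0$,

$$
\mathcal A_f(X)[V]=2\big(\Omega_f(X_\star)-\Omega_f(X)+\mathrm D\Omega_f(X)[\Delta]\big)X .
$$

By (3.1), this has norm at most $2.04\,\ell\delta^2$.

Expanding $(X-\Delta)^\top(X-\Delta)=I_p$ gives $2\operatorname{sym}(X^\top\Delta)=E+\Delta^\top\Delta$. Hence

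$$
\operatorname{sym}(X^\top V)=\tfrac12(\Delta^\top\Delta-E^2).
$$

As $\|E\|_{\mathrm F}\le2.02\,\delta$, this has norm at most $2.55\,\delta^2$. Therefore

$$
\|V\|_{\mathrm F}\le(4.08+38.25)\,\omega\delta^2\le45\,\omega\delta^2\le0.9\,\delta,
$$

and convergence follows by induction. ∎

**Remark 3.5.** The safeguard is inactive in this ball if $\varepsilon\ge1/20$. If the tangent equation is solved with a residual of norm $\rho$, the same proof adds $2\rho/\mu$ to the error bound. For $f_C$ with $C$ of full column rank, we have $H\succ0$ and $L_1=L_2=0$, so $\omega=1$.

## 4. The role of symmetry

In this section $p\ge2$ and $n\ge3$. We work at a feasible point $X$, where the normal step vanishes.

**Definition 4.1.** A *Newton model* at $X$ assigns to each $f$ a bilinear form $\mathcal H_f$ on $\mathrm T_X$. The form depends linearly on $(\nabla f(X),\nabla^2f(X))$, and whenever $X$ is stationary for $f$ it equals the Hessian form

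$$
\langle\nabla^2f(X)[T],T'\rangle-\langle TX^\top\nabla f(X),T'\rangle .\tag{4.1}
$$

The Newton equation for $T\in\mathrm T_X$ is $\mathcal H_f(T,T')=-\langle\nabla f(X),T'\rangle$ for all $T'\in\mathrm T_X$. The model is *symmetric* if every $\mathcal H_f$ is symmetric.

Symmetric models include the Hessian for any Riemannian metric, the Hessian of the pullback by any smooth retraction, and the reduced Hessian of the Lagrangian with least-squares multipliers. SOL uses the model $g_X(\mathcal A_f(X)[T],T')$.

### 4.1. A barrier for symmetric models

**Theorem 4.2.** *Fix a symmetric Newton model at $X\in\mathrm{St}(p,n)$, and let $\kappa\ge4$. There is a matrix $C$ with singular values $\kappa,1,\dots,1$ such that*

$$
\|X-\operatorname{polar}(C)\|_{\mathrm F}<4/\sqrt\kappa
$$

*and $\mathcal H_{f_C}$ is singular. Moreover, arbitrarily small quadratic perturbations of $f_C$ have unique Newton steps at $X$ of arbitrarily large norm.*

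*Proof.* Let $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$, and let $G_\phi\in\mathbb R^{p\times p}$ be the rotation by $\phi$ in the first two coordinates. Put $C_\phi=XG_\phi\Sigma G_\phi$, and let $\mathcal H_\phi$ be the model of $f_{C_\phi}$. The polar factor of $C_\phi$ is $XG_{2\phi}$, at distance $2\sqrt2|\sin\phi|$ from $X$.

We have $\frac12(C_\phi+C_{-\phi})=XS_\phi$, where

$$
S_\phi=\operatorname{diag}(\kappa\cos^2\phi-\sin^2\phi,\ \cos^2\phi-\kappa\sin^2\phi,\ 1,\dots,1).
$$

The point $X$ is stationary for this averaged objective. Linearity and (4.1) therefore give

$$
\tfrac12(\mathcal H_\phi+\mathcal H_{-\phi})(T,T)=\langle TS_\phi,T\rangle.\tag{4.2}
$$

In particular, $\mathcal H_0$ is positive definite.

Choose $\phi_0\in(0,\pi/4]$ with $\kappa\sin^2\phi_0=2$. If $p\ge3$, take $T=X(e_3e_2^\top-e_2e_3^\top)$. If $p=2$, take $T=ze_2^\top$, where $z$ is a unit vector with $X^\top z=0$. In both cases, (4.2) at $\phi_0$ is at most $\cos^2\phi_0-1<0$. Thus one of $\mathcal H_{\pm\phi_0}$ has a negative eigenvalue. By symmetry and continuity, $\mathcal H_\phi$ is singular for some $0<|\phi|<\phi_0$. This proves the first claim with $C=C_\phi$.

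The matrix $X^\top C_\phi$ is not symmetric, so $X$ is not stationary. In orthonormal coordinates on $\mathrm T_X$, the Newton equation thus reads $\mathsf H x=b$, with $\mathsf H$ symmetric and singular and $b\ne0$. Choose a unit vector $w$ close to a unit null vector of $\mathsf H$, with $w^\top b\ne0$. For small $t>0$, the matrix

$$
\mathsf H'=(I-ww^\top)\mathsf H(I-ww^\top)+tI
$$

is nonsingular and close to $\mathsf H$. Since $\mathsf H'w=tw$, the solution of $\mathsf H'x=b$ has norm at least $|w^\top b|/t$.

Let $q$ be the quadratic form centered at $X$ whose Hessian is $\mathsf H'-\mathsf H$ on $\mathrm T_X$ and zero on its orthogonal complement. By linearity and (4.1), the model of $f_C+q$ is $\mathsf H'$. ∎

For small $q$, the global minimizer of $f_C+q$ is close to $\operatorname{polar}(C)$ and satisfies Assumption 3.1 with $\omega\le2$. Hence SOL converges from a ball of radius $1/100$ on these problems. On the same problems, the symmetric model produces an arbitrarily long step at distance less than $4/\sqrt\kappa$.

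### 4.2. Classification of the equivariant models

Choose coordinates in which

$$
X=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad T=\begin{bmatrix}W\\B\end{bmatrix},\qquad C=\begin{bmatrix}C_1\\C_2\end{bmatrix},\qquad\widehat W=\begin{bmatrix}W&-B^\top\\B&0\end{bmatrix},
$$

with $W^\top=-W$. Then

$$
\mathcal A_{f_C}(X)[T]=\begin{bmatrix}C_1W+WC_1^\top\\ C_2W+BC_1^\top\end{bmatrix},\qquad
-\operatorname{grad}f_C(X)=\begin{bmatrix}C_1-C_1^\top\\C_2\end{bmatrix}.\tag{4.3}
$$

**Remark 4.3.** Direct expansion gives

$$
g_X(\mathcal A_f(X)[T],T)=\langle\nabla^2f(X)[T],T\rangle+\langle\nabla f(X),\widehat W^2X\rangle .
$$

This is the second derivative of $f$ along the canonical geodesic $e^{t\widehat W}X$ [8]. Thus the model of SOL-sym is exactly the symmetric part of the model of SOL.

It also follows that the distance in Theorem 4.2 is sharp up to the factor $4$. Let $C=X_\star H$ with $I_p\preceq H\preceq\kappa I_p$. The quadratic form above is

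$$
\langle\widehat WC,T\rangle=\|TH^{1/2}\|_{\mathrm F}^2+\langle\widehat W(X_\star-X)H^{1/2},TH^{1/2}\rangle .
$$

Since $\|\widehat W\|_2\le\|\widehat W\|_{\mathrm F}/\sqrt2\le\|TH^{1/2}\|_{\mathrm F}$, it is positive definite whenever $\|X-X_\star\|_{\mathrm F}<1/\sqrt\kappa$.

We call a model *equivariant* if it is unchanged by the changes of basis $Y\mapsto\operatorname{diag}(Q,Q')YQ^\top$ with $Q\in O(p)$ and $Q'\in O(n-p)$. These are the orthogonal changes of basis that fix $X$.

Two models agree when $\operatorname{grad}f(X)=0$. Their difference is therefore a trilinear form in $\operatorname{grad}f(X)$, $T$, and $T'$. By the first fundamental theorem for orthogonal groups [19], invariant multilinear forms are spanned by complete contractions. For three tangent vectors with blocks $(W_i,B_i)$, the contractions that can be nonzero are, up to sign, $\operatorname{tr}(W_1W_2W_3)$ and the three traces $\operatorname{tr}(W_iB_j^\top B_k)$ with $\{i,j,k\}=\{1,2,3\}$.

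Let $(W_0,B_0)$ be the blocks of $-\operatorname{grad}f(X)$. Identifying forms with operators through $g_X$, we conclude that the equivariant models are

$$
T\mapsto\mathcal A_f(X)[T]+\begin{bmatrix}a_1(WW_0-W_0W)+a_2(B_0^\top B-B^\top B_0)\\ a_3BW_0-a_4B_0W\end{bmatrix},\qquad a\in\mathbb R^4.\tag{4.4}
$$

The coefficient $a_1$ has no effect if $p=2$, and $a_2,a_3,a_4$ have no effect if $p=n$. By (4.3), SOL has $a=0$, its adjoint has $a=(1,1,1,1)$, and SOL-sym is their midpoint.

We call a model *uniform* if there are $c,\delta_1>0$ with the following property. For every full-rank $C$ with $\|X-\operatorname{polar}(C)\|_{\mathrm F}\le\delta_1$, the Newton equation of $f_C$ has a solution $T$ satisfying

$$
\|X+T-\operatorname{polar}(C)\|_{\mathrm F}\le c\,\|X-\operatorname{polar}(C)\|_{\mathrm F}^2 .
$$

**Theorem 4.4 (classification).** *An equivariant model is uniform if and only if it can be written as (4.4) with*

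$$
a=(0,0,0,0),\qquad a=(0,0,1,1),\qquad\text{or}\qquad a=(1,t,1,1),\quad t\in\mathbb R.
$$

*In particular, for $p=n$ the only uniform equivariant models are SOL and its adjoint.*

*Proof.* For $f_C$, the Newton equation is

$$
\begin{aligned}
(1-a_1)(C_1W+WC_1^\top)+a_1(C_1^\top W+WC_1)+a_2(C_2^\top B-B^\top C_2)&=C_1-C_1^\top,\\
(1-a_3)BC_1^\top+a_3BC_1+(1-a_4)C_2W&=C_2 .
\end{aligned}\tag{4.5}
$$

*Necessity.* Assume that the model is uniform, and put $k=\dim\mathrm T_X-(n-1)$. We first show that, for all $u$ near $e_1$, system (4.5) with $C=ue_1^\top$ has a solution set of dimension at least $k$. By homogeneity we may take $\|u\|_2=1$.

Let $Y\in\mathrm{St}(p,n)$ satisfy $Ye_1=u$ and $\|Y-X\|_{\mathrm F}\le\delta_1$. For $\tau>0$, the matrix $ue_1^\top+\tau Y=Y(e_1e_1^\top+\tau I_p)$ has polar factor $Y$. The Newton steps supplied by uniformity stay bounded as $\tau\to0$. Any limit point $T_Y$ solves (4.5) for $C=ue_1^\top$, and

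$$
\|X+T_Y-Y\|_{\mathrm F}\le c\|X-Y\|_{\mathrm F}^2 .
$$

The manifold $\{Y\in\mathrm{St}(p,n):Ye_1=e_1\}$ has dimension $k$. On it choose $Y_0=X$ and $Y_i=X+\sigma T_i+O(\sigma^2)$ for $1\le i\le k$, with $T_1,\dots,T_k$ linearly independent. Put $T_0=0$. For $Q\in O(n)$ with $\|Q-I_n\|_{\mathrm F}\le\sigma^2$ and $u=Qe_1$, we obtain $T_{QY_i}=\sigma T_i+O(\sigma^2)$, uniformly in $Q$. These $k+1$ solutions are affinely independent for a small fixed $\sigma$. This proves the dimension claim.

Now take $u=e_1+\alpha e_2+\beta e_{p+1}$ with $\alpha,\beta$ small. If $p=n$, omit $\beta$ and $B$ throughout. The first row of the first equation in (4.5) and the first column of the second read

$$
\begin{aligned}
W_{12}&=-\alpha-a_2\beta B_{12},\\
W_{1j}&=-a_1\alpha W_{2j}-a_2\beta B_{1j}&&(3\le j\le p),\\
B_{11}&=\beta-a_3\alpha B_{12},\\
B_{i1}&=-a_3\alpha B_{i2}&&(2\le i\le n-p).
\end{aligned}
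$$

These $n-1$ equations define an affine space of dimension exactly $k$, on which the entries on the right are free. All remaining equations of (4.5) must therefore hold identically on this space.

Entry $(2,j)$ of the first equation and entries $(1,2)$ and $(1,j)$ of the second are

$$
(1-a_1)\alpha W_{1j}=0,\qquad (1-a_3)\alpha B_{11}+(1-a_4)\beta W_{12}=0,\qquad(1-a_4)\beta W_{1j}=0 .
$$

Substituting and comparing coefficients yields the following conditions:

- if $p\ge3$, then $a_1(1-a_1)=0$;
- if $p<n$, then $a_3=a_4$, $a_3(1-a_3)=0$, and $a_2(1-a_4)=0$;
- if $3\le p<n$, then also $a_2(1-a_1)=0$ and $a_1(1-a_4)=0$.

Up to coefficients that have no effect, the solutions are those listed.

*Sufficiency.* The case $a=0$ is Theorem 3.4. In the other cases, write $C=X_\star H$, let $Q_1,Q_2$ be the blocks of $X_\star$, and put $\delta=\|X-X_\star\|_{\mathrm F}$. All implied constants below are independent of $H$. For small $\delta$,

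$$
Q_1=I_p+O(\delta),\qquad\operatorname{sym}Q_1=I_p+O(\delta^2),\qquad Q_1^{-1}=2I_p-Q_1+O(\delta^2).
$$

The second equation in (4.5) is $BC_1=C_2$, so $B=Q_2Q_1^{-1}=Q_2+O(\delta^2)$. By Lemma 2.1, the maps $Z\mapsto\operatorname{sym}(Q_1Z)$ and $Z\mapsto\operatorname{sym}(ZQ_1^{-1})$ are bijections from $\mathcal Z_H$ onto the symmetric matrices, with inverses of norm $O(1)$.

For $a=(0,0,1,1)$, the first equation says that $(I_p+W)HQ_1^\top$ is symmetric. This holds if $I_p+W=Q_1(I_p+Z)$ with $Z\in\mathcal Z_H$. Such a $W$ is skew-symmetric exactly when $\operatorname{sym}(Q_1Z)=I_p-\operatorname{sym}Q_1$.

For $a=(1,t,1,1)$, put $S=I_p+tB^\top B$. Since $C_2=BC_1$, the first equation says that $(S-W)Q_1H$ is symmetric. This holds if $S-W=(I_p+Z)Q_1^{-1}$ with $Z\in\mathcal Z_H$. Such a $W$ is skew-symmetric exactly when $\operatorname{sym}(ZQ_1^{-1})=S-\operatorname{sym}Q_1^{-1}$.

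In both cases the equation for $Z$ has right-hand side $O(\delta^2)$. Hence $Z=O(\delta^2)$ and $I_p+W=Q_1+O(\delta^2)$, as required. ∎

## 5. Global convergence on the Procrustes problem

Let $f=f_C$, where $C$ has full column rank and $1\le p\le n$. Put $X_\star=\operatorname{polar}(C)$ and fix $0<\varepsilon\le1/2$. The linear form of the objective matters here, because SOL evaluates $f$ off the manifold.

### 5.1. A conserved property

We use Lyapunov's theorem [12, §2.2] in the following form. If $F$ is positive stable, then $S\mapsto FS+SF^\top$ is invertible on the symmetric matrices. If $S$ is symmetric and $FS+SF^\top\succ0$, then $F$ is positive stable if and only if $S\succ0$.

**Proposition 5.1.** *Let $X\in\mathrm{St}(p,n)^\varepsilon$, $F=X^\top C$, and $R=\frac12(3M-M^2)\succ0$. The SOL update is well defined if and only if*

$$
FS+SF^\top=2R\tag{5.1}
$$

*has a unique symmetric solution. In that case $X+\Lambda=CS$, and for every $\eta\in(0,1]$,*

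$$
F\text{ is positive stable}\iff S\succ0\iff(X+\eta\Lambda)^\top C\text{ is positive stable}.
$$

*Proof.* In terms of $Y=X+\Lambda$, system (2.1) is

$$
YF^\top=CY^\top X,\qquad\operatorname{sym}(X^\top Y)=R.
$$

If $Fw=0$ with $w\ne0$, then $Y=Cww^\top$ and $S=ww^\top$ solve the respective homogeneous systems, so both systems are singular. If $F$ is nonsingular, the first equation forces $Y=CS$ for some $S$, and then $C(S-S^\top)F^\top=0$. It is thus equivalent to $Y=CS$ with $S$ symmetric, and the second equation becomes (5.1).

Since $R\succ0$, equation (5.1) implies that $S$ is nonsingular. The matrix $F_+=(X+\eta\Lambda)^\top C=(1-\eta)F+\eta SC^\top C$ therefore satisfies

$$
F_+S+SF_+^\top=2(1-\eta)R+2\eta SC^\top CS\succ0 .
$$

Apply Lyapunov's theorem to $F$ and to $F_+$. ∎

To quantify stability, define

$$
\mathcal P:=\{CS:S\succ0\},\qquad
\Gamma(X,P):=X^\top P+P^\top X-P^\top P=M-(X-P)^\top(X-P).
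$$

For $t>0$ we have $\Gamma(X,tCS)=t(FS+SF^\top)-t^2SC^\top CS$. By Lyapunov's theorem, $X^\top C$ is therefore positive stable if and only if $\Gamma(X,P)\succ0$ for some $P\in\mathcal P$.

### 5.2. Bounds on the update

The first bound below rests on the LU factorization of a matrix with positive definite symmetric part, in the spirit of [10].

**Lemma 5.2.** *Let $X\in\mathrm{St}(p,n)^\varepsilon$ and $P\in\mathcal P$ satisfy $\Gamma(X,P)\succeq\gamma I_p$, where $0<\gamma\le3/4$.*

*(i) We have $\|\Lambda(X)\|_{\mathrm F}\le7p/\gamma$.*

*(ii) If $\|E\|_{\mathrm F}\le t\le1/2$ and $\|X-P\|_{\mathrm F}\le t/100$, then $\|\Lambda(X)\|_{\mathrm F}^2\le\frac78t^2$, and a unit step gives $\|E_+\|_{\mathrm F}\le\frac{15}8t^2$.*

*Proof.* Write $P=CS_0$. By Proposition 5.1, $Y=X+\Lambda=PZ$, where $Z=S_0^{-1}S$ has real eigenvalues.

(i) After multiplying $X,P,Y$ on the right by one orthogonal matrix, we may assume that $Z$ is upper triangular. The matrix $A=X^\top P$ satisfies

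$$
A+A^\top\succeq P^\top P+\gamma I_p,\qquad\operatorname{sym}(AZ)=R.
$$

Its leading principal minors are nonzero, so $A=LU$ with $L$ lower triangular and $U$ upper triangular. The matrix $UZL^{-\top}$ is upper triangular with symmetric part $L^{-1}RL^{-\top}$. With $\Pi_j=\operatorname{diag}(I_j,0)$ and $\Pi_0=0$, this means that

$$
UZL^{-\top}=\sum_{j=1}^p(\Pi_j+\Pi_{j-1})L^{-1}RL^{-\top}(\Pi_j-\Pi_{j-1}).
$$

Put $J_j=PU^{-1}\Pi_jL^{-1}$. Since $X^\top J_j=L\Pi_jL^{-1}$, we obtain

$$
Y=\sum_{j=1}^p(J_j+J_{j-1})\,R\,(J_j-J_{j-1})^\top X.\tag{5.2}
$$

For $x\in\mathbb R^p$, the vector $y=U^{-1}\Pi_jL^{-1}x$ satisfies $\Pi_jy=y$ and $\Pi_jAy=\Pi_jx$. Hence

$$
\|Py\|_2^2+\gamma\|y\|_2^2\le2y^\top Ay=2y^\top x\le\gamma\|y\|_2^2+\|x\|_2^2/\gamma .
$$

Thus $\|J_j\|_2\le\gamma^{-1/2}$. Each summand in (5.2) has rank at most one, so its Frobenius norm equals its spectral norm. Using $\|R\|_2\le9/8$ and $\|X\|_2\le\sqrt{3/2}$, we get $\|Y\|_{\mathrm F}\le6p/\gamma$. Finally, $\|X\|_{\mathrm F}\le\sqrt{3p/2}\le p/\gamma$.

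(ii) Define

$$
Q=XM^{-1/2},\qquad\widetilde Z=M^{1/2}(Z-I_p)M^{-1/2},\qquad\widetilde\Delta=(X-P)M^{-1/2}.
$$

Then $Q^\top Q=I_p$, $\|\widetilde\Delta\|_{\mathrm F}\le\sqrt2\,t/100$, and

$$
\Lambda M^{-1/2}=Q\widetilde Z-\widetilde\Delta(I_p+\widetilde Z),\qquad\operatorname{sym}(Q^\top\Lambda M^{-1/2})=-\tfrac12E .
$$

The matrix $\widetilde Z$ has real eigenvalues. For $z=\|\widetilde Z\|_{\mathrm F}$, Lemma 2.1 gives $z\le t/\sqrt2+t(1+z)/50$, so $z\le0.74\,t$. It follows that $\|\Lambda M^{-1/2}\|_{\mathrm F}\le0.76\,t$, and hence

$$
\|\Lambda\|_{\mathrm F}^2\le\tfrac32(0.76\,t)^2\le\tfrac78t^2 .
$$

The bound on $E_+$ follows from (2.2). ∎

### 5.3. The basin of attraction

**Theorem 5.3 (exact basin).** *Let $X_0\in\mathrm{St}(p,n)^\varepsilon$. Safeguarded SOL is well defined at every iteration and converges to $X_\star$ if and only if $X_0^\top C$ is positive stable.*

*In that case, choose $P_0\in\mathcal P$ and $\gamma\in(0,3/4]$ with $\Gamma(X_0,P_0)\succeq\gamma I_p$. There is an index*

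$$
m\le2+\frac{98\,p^2}{\varepsilon\gamma^2}\log\frac{125\sqrt p}{\varepsilon}
$$

*such that all steps from $X_m$ onward are unit steps and*

$$
\|X_{m+j}-X_\star\|_{\mathrm F}\le9\,(15/16)^{2^j}\qquad(j\ge0).
$$

*Proof.* If $X_k\to X_\star$, then $X_k^\top C\to H\succ0$, so $X_k^\top C$ is positive stable for large $k$. By Proposition 5.1, so is $X_0^\top C$.

Conversely, suppose that $P_k\in\mathcal P$ and $\Gamma(X_k,P_k)\succeq\gamma I_p$. By Proposition 5.1, the update $\Lambda_k$ is well defined and $X_k+\Lambda_k\in\mathcal P$. Set

$$
P_{k+1}=(1-\eta_k)P_k+\eta_k(X_k+\Lambda_k)\in\mathcal P .
$$

Then

$$
X_{k+1}-P_{k+1}=(1-\eta_k)(X_k-P_k).\tag{5.3}
$$

By (2.2), $M_{k+1}\succeq(1-\eta_k)M_k+\eta_k(I_p-E_k^2)$, and $I_p-E_k^2\succeq\frac34I_p$. Together with (5.3), this gives

$$
\Gamma(X_{k+1},P_{k+1})\succeq(1-\eta_k)\Gamma(X_k,P_k)+\tfrac34\eta_kI_p\succeq\gamma I_p .
$$

By induction, all iterations are well defined. Lemma 5.2(i) and (2.3) yield

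$$
\eta_k\ge\bar\eta:=\varepsilon\gamma^2/(98p^2).
$$

Since $\Gamma(X_0,P_0)\succ0$, we have $\|X_0-P_0\|_{\mathrm F}\le\|X_0\|_{\mathrm F}\le1.25\sqrt p$. By (5.3), $\|X_k-P_k\|_{\mathrm F}\le\varepsilon/100$ for all

$$
k\ge k_0:=\big\lceil\bar\eta^{-1}\log(125\sqrt p/\varepsilon)\big\rceil .
$$

Lemma 5.2(ii) with $t=\varepsilon$ shows that the unit step is accepted for these $k$. Hence $X_k=P_k$ for all $k\ge m:=k_0+1$.

For $k\ge m$, apply Lemma 5.2(ii) with $t=d_k:=\|E_k\|_{\mathrm F}$. It gives

$$
\|\Lambda_k\|_{\mathrm F}\le d_k,\qquad d_{k+1}\le\tfrac{15}8d_k^2\le\tfrac{15}{16}d_k .
$$

Therefore $d_{m+j}\le\frac8{15}(15/16)^{2^j}$, and the iterates converge to a point $X_\infty$ with $\|X_k-X_\infty\|_{\mathrm F}\le16d_k$.

The limit is feasible and has the form $CS$ with $S\succeq0$. Feasibility forces $S\succ0$, so $C=X_\infty S^{-1}$ is the polar decomposition. Thus $X_\infty=X_\star$. ∎

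**Corollary 5.4.** *If $X_0\in\mathrm{St}(p,n)$ and $\|X_0-X_\star\|_2<\sqrt2$, then Theorem 5.3 applies with*

$$
\gamma=\min\{\theta^2,3/4\},\qquad\theta=1-\tfrac12\|X_0-X_\star\|_2^2 .
$$

*The resulting bounds are independent of the singular values of $C$. For $n\ge2$, the radius $\sqrt2$ cannot be increased.*

*Proof.* We have

$$
\operatorname{sym}(X_0^\top X_\star)=I_p-\tfrac12(X_0-X_\star)^\top(X_0-X_\star)\succeq\theta I_p .
$$

Thus $P_0=\theta X_\star=\theta CH^{-1}\in\mathcal P$ gives $\Gamma(X_0,P_0)\succeq\theta^2I_p$.

For sharpness, take $C=X_\star$. Obtain $X_0$ by rotating $X_\star$ through $\pi/2$ in a plane containing its first column and, if $p\ge2$, its second. Then $\|X_0-X_\star\|_2=\sqrt2$, and $X_0^\top C$ has an eigenvalue on the imaginary axis. ∎

A point of the basin can be found without knowing $X_\star$. If $X_0$ is the Gram–Schmidt orthonormalization of $C$, then $X_0^\top C$ is triangular with positive diagonal, and hence positive stable.

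## 6. Conclusions and perspectives

The nonsymmetric operator of SOL was introduced to reduce cost, but it also gives a convergence radius that is independent of the size of the gradient. Symmetrizing the operator destroys this property, and no choice of metric or retraction restores it. On the linear Procrustes problem, SOL conserves positive stability of $X^\top C$, which determines its basin of attraction exactly.

These results do not bound the cost of an iterative solution of the tangent equation, which can still depend on conditioning. The barrier of Section 4 concerns models that are linear in $f$, so it does not cover regularization or separately updated multipliers. It remains to be seen whether the factor $p^2$ in Theorem 5.3 is necessary, and which nonlinear objectives admit a similar conserved property.

## References

[1] P. Ablin and G. Peyré, *Fast and accurate optimization on the orthogonal manifold without retraction*, AISTATS, 2022.

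[2] P. Ablin, S. Vary, B. Gao, and P.-A. Absil, *Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints*, J. Mach. Learn. Res., 25 (2024).

[3] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, 2008.

[4] F. Alimisis and B. Vandereycken, *A geodesic convexity-like structure for the polar decomposition of a square matrix*, arXiv:2412.13990, 2024.

[5] P. Benner and R. Byers, *An exact line search method for solving generalized continuous-time algebraic Riccati equations*, IEEE Trans. Automat. Control, 43 (1998).

[6] J.-P. Dedieu, P. Priouret, and G. Malajovich, *Newton's method on Riemannian manifolds: covariant alpha theory*, IMA J. Numer. Anal., 23 (2003).

[7] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal., 16 (1979).

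[8] A. Edelman, T. A. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998).

[9] O. P. Ferreira and B. F. Svaiter, *Kantorovich's theorem on Newton's method in Riemannian manifolds*, J. Complexity, 18 (2002).

[10] G. H. Golub and C. Van Loan, *Unsymmetric positive definite linear systems*, Linear Algebra Appl., 28 (1979).

[11] F. Goyens and F. Feppon, *The Riemannian landing method: From projected gradient flows to SQP*, arXiv:2603.24309, 2026.

[12] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[13] T. Kaneko, S. Fiori, and T. Tanaka, *Empirical arithmetic averaging over the compact Stiefel manifold*, IEEE Trans. Signal Process., 61 (2013).

[14] D. L. Kleinman, *On an iterative technique for Riccati equation computations*, IEEE Trans. Automat. Control, 13 (1968).

[15] R. Mahony and J. H. Manton, *The geometry of the Newton method on non-compact Lie groups*, J. Global Optim., 23 (2002).

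[16] J. H. Manton, *A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds*, Numer. Math., 129 (2015).

[17] B. Owren and B. Welfert, *The Newton iteration on Lie groups*, BIT, 40 (2000).

[18] Y. Su and W. Huang, *An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton–Schulz iteration*, arXiv:2608.22774, 2026.

[19] H. Weyl, *The Classical Groups*, Princeton University Press, 1939.

[20] X. Xiong, B. Gao, and P.-A. Absil, *A second-order method landing on the Stiefel manifold via Newton–Schulz iteration*, arXiv:2605.02838, 2026.
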